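# Measuring the Distance to Infeasibility: Tight Bounds for GSEMO on Monotone Functions under Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization treats a constrained problem by adding a second objective that measures how far a solution is from being infeasible. Under partition matroid constraints there are several natural measures, and we ask which one is best for the evolutionary algorithm GSEMO. Consider monotone functions with a fixed submodularity ratio $\gamma<1$ and $k$ blocks with a fixed threshold $b$, and let $\omega=1/(1-\gamma)$. We show that the two measures described by Do and Neumann give approximation ratios $\Theta(k^{-1/\omega})$ and $\Theta(k^{-1/(\omega+1)})$ in polynomial time. The latter is polynomially better than the worst case of GREEDY. An exponential measure lying between the two gives $\Theta(k^{-1/(\omega+b)})$, and no measure that treats the blocks symmetrically does better. For the usual measure, solution size, we determine the ratio up to a constant factor for all thresholds. With large thresholds it can be $\Theta(1/k)$, while the exponential measure gives the asymptotically optimal $1-e^{-\gamma}-o(1)$.

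## 1 Introduction

Run time analysis has explained much of the success of evolutionary algorithms in subset selection. Under a cardinality constraint, the multi-objective algorithm GSEMO keeps a good solution of each size, which lets it match the guarantees of greedy algorithms [3, 4]. The second objective in this setting is evident: it is the unused part of the budget.

A partition matroid has $k$ budgets, and these must be summarized in one number. Do and Neumann [1] describe two summaries, the total unused budget and the smallest unused budget, and adopt the first, partly for its simplicity. Their guarantee is of order $\bar d/d$, where $\bar d$ is the smallest threshold and $d$ is the sum of the thresholds. This paper asks whether such a loss really occurs, and how much of it is caused by the choice of the second objective.

### 1.1 Related work

Das and Kempe [6] introduced the submodularity ratio $\gamma$ and showed that GREEDY achieves $1-e^{-\gamma}$ under a cardinality constraint. GSEMO achieves the same ratio [4], and no algorithm with polynomially many evaluations improves on it by a constant [7].

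Under a matroid constraint of rank $d$, GREEDY achieves $\Omega(d^{-1/2})$ for fixed $\gamma$ [11]. Feldman and Ward [12] showed that its ratio is not constant for any $\gamma<1$. Zhang et al. [13] proved that it is $\Theta(d^{-1/2})$, already when all thresholds are one. Specially designed randomized algorithms do achieve constant ratios, namely $(1+1/\gamma)^{-2}$ [8] and, up to an arbitrarily small loss, $1-(\gamma/(2-\gamma))^{\gamma^2/(2-2\gamma)}$ [9]. Thiery and Ward [10] give guarantees in terms of an additional parameter that controls the removal of elements. They also show that this parameter can be of order $m^{1-\gamma}$ on $m$ elements.

Evolutionary algorithms have been analyzed under matroid constraints through swap arguments, for submodular and diversity objectives [3, 5]. For general monotone functions under partition matroid constraints, the best guarantee for GSEMO that we know of is $1-e^{-\gamma\bar d/d}$ [1], which was extended to changing thresholds in [2].

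Exponential penalties are a standard tool for packing constraints. Azar and Gamzu [14] use them in a greedy algorithm for monotone submodular functions, whose ratio approaches $1-1/e$ when the budgets are large. Our second objective is adapted from this technique.

### 1.2 Our contribution

Fix $\gamma<1$, let $\omega=1/(1-\gamma)$, and let all thresholds equal a constant $b$. We determine the worst-case ratio of GSEMO under any fixed, sufficiently large polynomial budget of iterations. The guarantee of [1] is $\Theta(1/k)$ in this setting.

| Second objective | Ratio | Theorems |
|---|---|---|
| Smallest unused budget | $\Theta(k^{-1/\omega})$ | 1, 4 |
| Total unused budget | $\Theta(k^{-1/(\omega+1)})$ | 1, 3 |
| Exponential measure | $\Theta(k^{-1/(\omega+b)})$ | 2, 5 |
| Any symmetric measure | $O(k^{-1/(\omega+b)})$ | 5 |

The constants depend on $\gamma$ and $b$, and in the first row also on the degree of the polynomial. Since $1/(\omega+1)<1/2$, the unmodified algorithm of [1] has a polynomially better worst case than GREEDY for every $\gamma\in(0,1)$.

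Two of the results cover arbitrary thresholds. Firstly, we find the order of the ratio of the unmodified algorithm for every threshold vector (Theorems 1 and 3). In particular, the factor $\bar d/d$ cannot be improved when $\bar d\ge d^{1/(2-\gamma)}$. Secondly, the exponential measure gives $1-e^{-\gamma}-o(1)$ whenever $\bar d/\ln(2k)\to\infty$ (Theorem 2). In that range it exceeds the guarantees of [8, 9], for example $0.393$ against $0.240$ at $\gamma=1/2$. For constant thresholds and large $k$, those algorithms remain better than GSEMO.

Section 2 defines the problem and the algorithms. Section 3 proves the guarantees, Section 4 constructs matching worst-case instances, and Section 5 concludes.

## 2 Preliminaries

We use the notation of [1] where possible.

### 2.1 Problem definition

A ground set $V$ of size $n$ is partitioned into blocks $B_1,\dots,B_k$ with integer thresholds $D=(d_1,\dots,d_k)$, where $1\le d_i\le|B_i|$. The *load* of block $i$ in $X\subseteq V$ is $x_i=|X\cap B_i|$, and $X$ is feasible if $x_i\le d_i$ for all $i$. A block is *full* if $x_i=d_i$ and *open* if $x_i<d_i$.

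The task is to maximize a monotone function $f$ with $f(\emptyset)=0$ over the feasible solutions. We write $OPT$ for an optimal solution and assume $f(OPT)>0$. Let $d=\sum_id_i$, $\bar d=\min_id_i$, and $f(v\mid X)=f(X+v)-f(X)$.

**Definition 1.** A monotone function $f$ is *$\gamma$-weakly submodular* if, for all disjoint $X$ and $L$,
$$\sum_{v\in L}f(v\mid X)\ge\gamma\,[f(X\cup L)-f(X)].\tag{1}$$

All objective functions below are monotone and $\gamma$-weakly submodular, with $\gamma\in(0,1)$ and $\omega=1/(1-\gamma)$. The following quantity will describe the ratio of the algorithm in [1].

**Definition 2.** With $d_I=\sum_{i\in I}d_i$, let
$$\rho(D)=\min_{\emptyset\ne I\subseteq\{1,\dots,k\}}\max\left\{\frac{d_I}{d},\ d_I^{\gamma-1}\right\}.$$

The two terms are equal at $d_I=d^{1/(2-\gamma)}$, so
$$1\ge\rho(D)\ge\max\{\bar d/d,\ d^{-1/(\omega+1)}\}.\tag{2}$$
If $\bar d\ge d^{1/(2-\gamma)}$, then $\rho(D)=\bar d/d$. For equal thresholds, the lower bound in (2) is tight within a factor of two, as one sees by taking the smallest $I$ with $d_I\ge d^{1/(2-\gamma)}$.

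We also use the sequence given by $\mu_0=0$ and $\mu_j=\prod_{i=2}^j\frac{i}{i-\gamma}$ for $j\ge1$. Bernoulli's inequality gives $(\frac{i+1}{i})^\gamma\le\frac{i}{i-\gamma}\le(\frac{i}{i-1})^\gamma$. For $j\ge1$ we therefore have
$$j^\gamma/2\le\mu_j\le j^\gamma,\qquad \mu_j-\mu_{j-1}\ge\gamma\mu_j/j,\tag{3}$$
where the last relation is an equality for $j\ge2$. The quotient $\mu_j/j$ is non-increasing, so the sequence is increasing and concave.

### 2.2 Algorithms descriptions

A *cost* is a function $c$ of the load vector such that $c(\emptyset)=0$ and $c(X)>0$ for all other feasible $X$. The second objective is $-c$. For equal thresholds, a cost is *symmetric* if it is invariant under permuting the loads.

A solution $X$ *dominates* $Y$ if $f(X)\ge f(Y)$ and $c(X)\le c(Y)$. It does so *strictly* if, in addition, one of the inequalities is strict.

> **Algorithm 1: GSEMO with cost $c$**
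>
> Start with $P=\{\emptyset\}$. In each iteration:
> 1. Choose $X\in P$ uniformly at random.
> 2. Obtain $Y$ by flipping each bit of $X$ independently with probability $1/n$.
> 3. If $Y$ is feasible and no member of $P$ strictly dominates it, delete the members that $Y$ dominates and insert $Y$.
>
> On stopping, output the member of largest value.

Run time is the number of iterations. The population always contains $\emptyset$ and has at most one member of each cost. Once a feasible solution has been generated, every later population contains a member that dominates it.

We consider three costs.

- The **size cost** $|X|$ corresponds to the total unused budget. It gives the algorithm analyzed in [1].
- The **maximum cost** $\max_ix_i$ corresponds to the smallest unused budget. We consider it only for equal thresholds.
- The **exponential cost** with parameter $\lambda>0$ is
$$c_\lambda(X)=\left\lceil\frac{d^2}{\lambda}\ln\Psi(X)\right\rceil,\qquad\Psi(X)=\sum_{i=1}^kw_i\Big(1+\frac{\lambda}{d_i}\Big)^{x_i},\qquad w_i=\frac1{2k}+\frac{d_i}{2d}.$$

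The weights sum to one, so feasible solutions have $1\le\Psi\le e^\lambda$ and $c_\lambda\in\{0,\dots,d^2\}$. For equal thresholds, $c_\lambda$ is symmetric. In that case $\Psi$ ranks solutions primarily by size when $\lambda$ is very small, and primarily by maximum load when $\lambda$ is very large.

## 3 Approximation guarantees

The analysis in [1] ends when a block may have become full. To continue beyond that point, we let GSEMO swap elements inside full blocks, which requires a bound on the loss from removals. The averaging argument below is of the kind used in [8], and the example in [10] shows that the resulting order is best possible.

**Lemma 1.** *For all $U\subseteq X\subseteq V$,*
$$\sum_{u\in U}[f(X)-f(X-u)]\le2|U|^{1-\gamma}f(X).$$

*Proof.* Let $t=|U|\ge1$, and let $e_j$ be the average of $f(X)-f(X\setminus L)$ over all $j$-element sets $L\subseteq U$. Apply (1) to $X\setminus L$ and $L$, and average over $L$. This gives $j(e_j-e_{j-1})\ge\gamma e_j$, that is, $e_j\ge\frac j{j-\gamma}e_{j-1}$. Hence $f(X)\ge e_t\ge\mu_te_1$. The sum in the lemma equals $te_1$, so the claim follows from (3). ∎

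For an open block $i$, let $\Delta_i(X)$ be the larger of $1$ and the increase in cost when $x_i$ increases by one. The next lemma extends the progress argument of [1, 3] to general costs and to swaps.

**Lemma 2.** *Let $c$ take values in $\{0,\dots,N\}$ on feasible solutions. Let $J\ge1$ be an integer, $A>0$ and $s\ge0$. Suppose that every feasible $X$ with $c(X)<J$ satisfies*
$$\sum_{i\text{ open}}d_i\Delta_i(X)\le A,\qquad\sum_{i\text{ full}}d_i\le s.$$
*Put $\kappa=1+4s^{1-\gamma}/\gamma^2$ and $\alpha=\gamma\kappa/(A+s/\gamma)$. Then GSEMO finds, in expected run time at most $en^2(N+1)J$, a feasible $X$ with*
$$\frac{f(X)}{f(OPT)}\ge\frac{1-e^{-\alpha J}}{\kappa}\ge\frac{\gamma^2}{1+4s^{1-\gamma}+(A+s)/J}.\tag{4}$$

*Proof.* Let $F=f(OPT)/\kappa$, and let $S(X,j)$ denote the statement
$$c(X)\le j\quad\text{and}\quad f(X)\ge(1-e^{-\alpha j})F.$$
Suppose that no member has reached the value $(1-e^{-\alpha J})F$. Let $j$ be the largest integer such that $S(X,j)$ holds for some member $X$. It exists because $S(\emptyset,0)$ holds, it is less than $J$, and by dominance it never decreases. The gap $\delta=F-f(X)$ is positive.

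Split the nonempty set $OPT\setminus X$ into the part $O_1$ in open blocks and the part $O_2$ in full blocks. In a full block, $X\setminus OPT$ has at least as many elements as $OPT\setminus X$. We can therefore assign to the elements $o\in O_2$ distinct elements $u_o\in X$ from the same blocks. Put
$$\ell_o=f(X)-f(X-u_o),\qquad\sigma_o=f(X-u_o+o)-f(X).$$
As in [10], apply (1) to $X-u_o$ and the pair $\{u_o,o\}$. This gives $\gamma[f(o\mid X)+\ell_o]\le2\ell_o+\sigma_o$, so $f(o\mid X)\le(2\ell_o+\sigma_o)/\gamma$. Since $|O_2|\le s$, inequality (1) and Lemma 1 yield
$$\gamma[f(OPT)-f(X)]\le\sum_{o\in O_1}f(o\mid X)+\frac{4s^{1-\gamma}}{\gamma}f(X)+\frac1\gamma\sum_{o\in O_2}\sigma_o.$$
After rearranging, this reads
$$\alpha\delta\Big(A+\frac s\gamma\Big)=\gamma\kappa\delta\le\sum_{o\in O_1}f(o\mid X)+\frac1\gamma\sum_{o\in O_2}\sigma_o.$$

Block $i$ contains at most $d_i$ elements of $O_1$. Hence either some $o\in O_1\cap B_i$ has $f(o\mid X)\ge\alpha\delta\Delta_i(X)$, or some $o\in O_2$ has $\sigma_o\ge\alpha\delta$. In the first case let $Y=X+o$ and $\Delta=\Delta_i(X)$. In the second let $Y=X-u_o+o$ and $\Delta=1$. In both cases $Y$ is feasible, $c(Y)\le j+\Delta$, and
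$$F-f(Y)\le(1-\alpha\Delta)\delta\le e^{-\alpha(j+\Delta)}F.$$
Thus $S(Y,j+\Delta)$ holds.

An iteration generates $Y$ with probability at least $1/(en^2(N+1))$, and at most $J$ such steps are needed. This proves the run time bound and the first inequality in (4). The second follows from $1/(1-e^{-y})\le1+1/y$ for $y>0$. ∎

We first apply the lemma to the two measures described in [1].

**Theorem 1.** *With the size cost, GSEMO finds in expected run time $O(d^2n^2)$ a feasible $X$ with*
$$f(X)\ge\frac{\gamma^2}{7}\rho(D)f(OPT)\ge\frac{\gamma^2}{7}d^{-1/(\omega+1)}f(OPT).$$
*With equal thresholds and the maximum cost, it achieves the ratio $\gamma^2d^{-1/\omega}/7$ within the same run time bound.*

*Proof.* Both costs have $N\le d$ and $\Delta_i=1$, so we can take $A=d$.

For the size cost, let $\rho=\rho(D)$ and $J=\lceil\rho d\rceil$. Suppose that $|X|<J$ and that the set $I$ of full blocks is nonempty. Then $d_I\le|X|<\rho d$, so Definition 2 forces $d_I^{\gamma-1}\ge\rho$. We can therefore take $s=\min\{d,\rho^{-\omega}\}$. The last denominator in (4) is at most $1+4/\rho+2/\rho\le7/\rho$.

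For the maximum cost, take $J=s=d$. The denominator is then $3+4d^{1-\gamma}\le7d^{1/\omega}$. ∎

With the size cost, all elements of a small solution may lie in full blocks. The exponential cost prevents this, because solutions of low cost have few full blocks.

**Theorem 2.** *With the exponential cost, GSEMO achieves the following ratios in expected run time $O(d^4n^2)$.*

*(a) If $\varepsilon=\sqrt{2\ln(2k)/\bar d}<1$ and $\lambda=\varepsilon\bar d$, the ratio is at least*
$$1-\exp\Big(-\gamma(1-\varepsilon)\frac d{d+1}\Big).$$

*(b) If $r\ge d^{1/(\omega+\bar d)}$ and $\lambda=\bar d(er-1)$, the ratio is at least $\gamma^2/(18r)$.*

*Proof.* From $\ln(1+y)\le y$ we get
$$\Delta_i(X)\le1+\frac{d^2}{d_i}\cdot\frac{w_i(1+\lambda/d_i)^{x_i}}{\Psi(X)}.$$
We can thus take $A=d+d^2$ and $N=d^2$. For $\tau\in(0,1]$, let $J=\lceil\tau d^2\rceil$. Then $c_\lambda(X)<J$ implies $\Psi(X)<e^{\lambda\tau}$. Since $(1+\lambda/t)^t$ increases with $t$, it also implies
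$$\Big(1+\frac\lambda{\bar d}\Big)^{\bar d}\sum_{i\text{ full}}w_i<e^{\lambda\tau}.\tag{5}$$

For (a), take $\tau=1-\varepsilon$. A single full block would make the left side of (5) at least
$$\frac1{2k}e^{\bar d(\varepsilon-\varepsilon^2/2)}=e^{\bar d(\varepsilon-\varepsilon^2)}=e^{\lambda\tau}.$$
So we can take $s=0$, and the first bound in (4) gives the claim.

For (b), take $\tau=1/(er)$, so that $\lambda\tau\le\bar d$. Since $w_i\ge d_i/(2d)$, inequality (5) gives
$$\sum_{i\text{ full}}d_i\le2d/r^{\bar d}\le2r^\omega.$$
With $s=\min\{d,2r^\omega\}$, the last denominator in (4) is at most $1+8r+3er\le18r$. ∎

The parameter in (a) does not depend on $\gamma$. The proof of (a) uses no swaps, so it also applies to submodular functions, where it gives $1-1/e-O(\varepsilon)$.

Part (b) gives a constant ratio as soon as $\bar d\ge\ln d$. If $\gamma$ is unknown, one can run the algorithm for each power of two $r\le2d$ and lose at most a factor of two.

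## 4 Worst-case investigations

We now show that the exponents above are exact. All runs start from the empty solution, so we must prove both that GSEMO enters a trap and that it stays there.

### 4.1 Instances setup

The instances are built from two functions. The first is
$$g_m(a)=\mu_m-\mu_{m-a},\qquad0\le a\le m,$$
which is essentially the example of Thiery and Ward [10]. It is convex, and it loses $\mu_j$ when $j$ of the $m$ elements are missing. By (3),
$$g_m(a+1)-g_m(a)\ge\gamma m^{\gamma-1}/2.\tag{6}$$

The second is a smoothed minimum. With $\theta=1/\ln\frac{1+\gamma}{2\gamma}$, let
$$H(x,y)=\begin{cases}y,&x\ge y,\\ x+\theta\big(1-e^{(x-y)/\theta}\big),&x<y.\end{cases}$$
Both partial derivatives lie in $[0,1]$, and
$$\min\{x,y\}\le H(x,y)\le x+\theta.\tag{7}$$
Zhang et al. [13] use smoothed minima of two counts to mislead GREEDY. Our version is exactly constant in $x$ for $x\ge y$, and it can be nested without any loss in $\gamma$.

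**Lemma 3.** *(a) The function $X\mapsto g_m(|X|)$ on $m$ elements is $\gamma$-weakly submodular.*

*(b) Let $u$ be a monotone $\gamma$-weakly submodular function on $U$ with marginal gains at most one, where $u(\emptyset)$ may be positive. Let $G$ be disjoint from $U$. Then $X\mapsto H(u(X\cap U),|X\cap G|)$ is monotone and $\gamma$-weakly submodular, with marginal gains at most one.*

*Proof.* (a) Suppose that $j$ elements are missing and $t$ are added, where $1\le t\le j$. Since $\mu_{j-t}\ge(j-t)\mu_j/j$, the joint gain is at most $t\mu_j/j$. By (3), each single gain is at least $\gamma\mu_j/j$.

(b) Monotonicity and the bound on marginal gains follow from the partial derivatives of $H$. To prove (1), write
$$H(x,y)=x+\theta-\phi(x-y),\qquad\phi(w)=\int_{-\infty}^w\min\{1,e^{\xi/\theta}\}\,d\xi.$$
The function $\phi$ is convex. Fix disjoint $X$ and $L$. Let $w=u(X\cap U)-|X\cap G|$ and $t=|L\cap G|$. Let $\eta$ be the gain in $u$ from adding $L\cap U$, and let $\eta_v\in[0,1]$ be the single gains in $u$, so that $\sum_v\eta_v\ge\gamma\eta$.

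In the composed function, $v\in L\cap U$ has gain $\psi(\eta_v)$, where $\psi(\xi)=\xi-\phi(w+\xi)+\phi(w)$. The function $\psi$ is concave and non-decreasing, with $\psi(0)=0$. If $t=0$, then
$$\sum_v\psi(\eta_v)\ge\psi\Big(\sum_v\eta_v\Big)\ge\psi(\gamma\eta)\ge\gamma\psi(\eta),$$
which is (1).

Now let $t\ge1$. Put $p=\phi(w)-\phi(w-1)$ and $p'=\phi(w+1)-\phi(w)$. Then $p\le p'\le1$ and $p'\le e^{1/\theta}p$, so $2p'-p\le p/\gamma$. Each element of $L\cap G$ has gain $p$, and $\psi(\eta_v)\ge\eta_v\psi(1)=\eta_v(1-p')$. The single gains therefore sum to at least $\gamma\eta(1-p')+tp$.

By convexity, $\phi(w+\xi)-\phi(w)$ is at least $p'\xi$ for $\xi\notin(0,1)$, and at least $p\xi$ for $\xi\in(0,1)$. It is thus always at least $p'\xi-(p'-p)$. Taking $\xi=\eta-t$, we bound the joint gain by
$$\eta-\phi(w+\eta-t)+\phi(w)\le\eta(1-p')+tp'+(p'-p)\le\eta(1-p')+tp/\gamma.$$
This proves (1). ∎

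Property (1) is preserved by non-negative linear combinations. It is also preserved by *replication*, in which an element is replaced by $M$ copies in its block and counts as present if at least one copy is selected. To see this, keep in $L$ one copy of each element that is new to $X$, and apply (1) to the original function. Replication makes an element easy to find by mutation.

We also use the following *race bound*. Suppose that in each iteration, given the past, a good event has probability at least $p$ and a bad event has probability at most $p'$. Then the probability that a bad event occurs no later than the first good event is at most $p'/p$.

### 4.2 Maximization with the size cost

The division of the elements into three groups below is the one used for GREEDY in [13]. Here the misleading elements must also withstand swaps and larger mutations, and this is the purpose of $g_m$.

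**Theorem 3.** *Let $K=2\theta+4/\gamma$. For every threshold vector $D$, there is an instance with $d^4\le n\le d^5$ on which the following holds with probability at least $1-4/d$. GSEMO with the size cost finds no feasible solution of value above $2K\rho(D)f(OPT)$ within $n^{R_0/2}$ iterations, where $R_0=\max\{1/\rho(D),\bar d^{\,1-\gamma}\}$.*

*Proof.* Let $I$ attain the minimum $\rho=\rho(D)$ in Definition 2. Put $T=d_I$ and $R=T^{1-\gamma}$, so that $1/\rho=\min\{d/T,R\}$ and $R\ge R_0$. If $T>d/2$, then $2K\rho>1$ and any instance will do. Assume $T\le d/2$.

Each block $i\in I$ contains $d_i$ *core* elements and $d_i$ *keys*. Let $G$ be the set of keys. Each other block $i$ contains $d_i$ elements, and these form the set $Z$. Replicate each core element $M=d^4$ times, so that $n=MT+d$. Define
$$f(X)=Kg_T(a)+H(z/R,y),$$
where $a$ is the number of distinct core elements present, $y=|X\cap G|$ and $z=|X\cap Z|$. By Lemma 3, $f$ is monotone and $\gamma$-weakly submodular. The set $G\cup Z$ is feasible, so (7) gives
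$$f(OPT)\ge\min\{d/(2R),T\}\ge T^\gamma/(2\rho).$$
It remains to show that GSEMO does not exceed the value $K\mu_T\le KT^\gamma$.

*Entering the trap.* Call a solution *pure* if it consists of copies of distinct core elements. Until a bit of $G\cup Z$ is flipped, only $T+1$ objective values occur, so the population has at most $T+1$ members. During this time, a pure offspring is always accepted and can only be replaced by a pure solution of the same size.

If a pure solution of size $t<T$ is present, an iteration generates one of size $t+1$ with probability at least $M/(en(T+1))$. It flips a bit of $G\cup Z$ with probability at most $d/n$. By the race bound, pure solutions of all sizes $0,\dots,T$ appear before any such flip, except with probability at most $eT(T+1)d/M\le e/d$.

*Staying in the trap.* Suppose that from then on no mutation flips more than $R$ bits of $Z$. We show by induction that all members have $z\le\theta R$ and that all feasible offspring have value at most $K\mu_T$.

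Let $Y$ be a feasible offspring, so that $z\le(\theta+1)R$. If $a=T$, feasibility forces $y=0$, and $f(Y)=K\mu_T$. If $a<T$, then (7) gives
$$f(Y)\le K\mu_T-K+2\theta+1\le K\mu_T.$$
In particular, $Y$ is rejected if $|Y|>T$. Suppose that $|Y|=t\le T$ and $z>\theta R$. By (6), every increment of $Kg_T$ is at least $2/R$. Since $a\le t-z$,
$$f(Y)\le Kg_T(t)-2z/R+z/R+\theta<Kg_T(t).$$
So $Y$ is strictly dominated by a pure solution and is again rejected. This completes the induction.

A mutation flips more than $R$ bits of $Z$ with probability at most $(d/n)^R\le n^{-3R/4}$. The probability that this happens within $n^{R/2}$ iterations is at most $n^{-R/4}\le1/d$. The total failure probability is below $4/d$. ∎

For a budget of $n^p$ iterations, either $R_0\ge2p$ and Theorem 3 applies, or $\rho(D)>1/(2p)$. Theorem 1 is therefore tight for all thresholds, up to a factor depending only on $\gamma$ and $p$. For equal thresholds we have $R_0\ge d^{1/(\omega+1)}/2$, so the trap lasts for $2^{n^{\Omega(1)}}$ iterations.

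### 4.3 Maximization with symmetric costs

For other costs we cannot control the order in which GSEMO builds solutions. We instead replicate so heavily that it sees every kind of solution avoiding a set $Z$ before it touches $Z$.

**Lemma 4.** *Take $m$ elements and a proper subset $Z$ of them. Replace each element outside $Z$ by $M=(2dm)^{3d}$ copies, and let $f$ be invariant under permuting the copies of an element. Let $q\ge1$ be an integer. Suppose that every feasible $Y$ with $1\le|Y\cap Z|\le q$ is strictly dominated by a feasible solution disjoint from $Z$. Then, with probability at least $1-2/d$, no member of the population meets $Z$ during the first $n^{q/2}$ iterations.*

*Proof.* We have $M\le n\le mM$. Up to permutations of copies, the feasible solutions disjoint from $Z$ form at most $(m+1)^d$ classes. A class of solutions of size $t\ge1$ has at least $(M/d)^t$ members. The population contains $\emptyset$ and has size at most $\prod_i(d_i+1)\le2^d$. An iteration therefore generates a member of a given class with probability at least
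$$2^{-d}\Big(\frac M{dn}\Big)^t\frac1e\ge\frac{(2dm)^{-d}}e.$$
It flips a bit of $Z$ with probability at most $m/M$. By the race bound, all classes appear before any such flip, except with probability at most $e(m+1)^d(2dm)^dm/M\le e/(2d)$.

Afterwards, every offspring with between $1$ and $q$ elements of $Z$ is rejected. The first member meeting $Z$ must then come from flipping more than $q$ bits of $Z$ at once. This has probability at most $(m/n)^{q+1}\le n^{-(q+1)/2}$ per iteration, and at most $n^{-1/2}\le1/(2d)$ over $n^{q/2}$ iterations. ∎

The lemma quickly settles the maximum cost.

**Theorem 4.** *Let all thresholds equal $b$, and let $q\in\{1,\dots,k\}$. There is an instance with $n=2^{O(d\log d)}$ on which the following holds with probability at least $1-2/d$. During the first $n^{q/2}$ iterations of GSEMO with the maximum cost, all members have value at most $3(q/k)^{1/\omega}f(OPT)$.*

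*Proof.* We may assume $d\ge2$. Each block contains $b$ elements of $Z$ and one core element of each of $b$ colours. Replicate the core elements as in Lemma 4. Let $a_\ell$ be the number of distinct core elements of colour $\ell$ present, let $z=|X\cap Z|$, and define
$$f(X)=3q^{1-\gamma}\sum_{\ell=1}^bg_k(a_\ell)+z.$$
Then $f(OPT)\ge f(Z)=bk$, while solutions disjoint from $Z$ have value at most $3q^{1-\gamma}bk^\gamma$.

Let $Y$ be feasible with maximum load $p$ and $1\le z\le q$. Then $\sum_\ell a_\ell\le pk-z$. Since $g_k$ is convex and increasing with $g_k(0)=0$,
$$\sum_\ell g_k(a_\ell)\le(p-1)g_k(k)+g_k(k-z)=p\mu_k-\mu_z.$$
By (3), $3q^{1-\gamma}\mu_z>z$. So $Y$ is strictly dominated by a solution consisting of one copy of each core element of the first $p$ colours. Lemma 4 now applies. ∎

The last theorem gives one instance that works against all symmetric costs. Such a cost may reward spreading a solution over many blocks, so we place a trap at every load $1,\dots,b$ and link the traps by nesting $H$.

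**Theorem 5.** *Fix $\gamma$ and $b$, let $k\ge2^{b+2}$, and let all thresholds equal $b$. There are an instance with $n=2^{O(d\log d)}$ and an integer $q=\Theta(k^{b/(\omega+b)})$ such that, for every symmetric cost, the following holds with probability at least $1-2/d$. During the first $n^{q/2}$ iterations of GSEMO, all members have value $O(k^{-1/(\omega+b)})f(OPT)$.*

*Proof.* Let $T\ge2$ be the largest integer with $2T\lceil T^{1-\gamma}\rceil^b\le k$. Put
$$R=\lceil T^{1-\gamma}\rceil=\Theta(k^{1/(\omega+b)}),\qquad r_\ell=R^{b-\ell},\qquad q=r_0.$$
For $\ell=1,\dots,b$, assign $Tr_\ell$ blocks to *level* $\ell$. The remaining blocks have level $0$. There are at least $Tr_0$ of them, because $R\ge2$.

A block of level $\ell$ contains $\ell$ core elements, one key and one filler. Let $Z$ be the set of keys of level $0$, and replicate all other elements as in Lemma 4. Let $a_\ell$ and $z_\ell$ be the numbers of distinct core elements and distinct keys of level $\ell$ present in $X$. With $K=4b(\theta+2)/\gamma$, define
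$$h_0=2r_0+z_0,\qquad h_\ell=H(h_{\ell-1}/R,\,z_\ell)\quad(1\le\ell\le b),$$
$$f(X)=K\sum_{\ell=1}^br_\ell^{-\gamma}g_{\ell Tr_\ell}(a_\ell)+h_b+\frac{|X\setminus Z|}{d}.$$
The last term is modular and counts every copy. We have $f(\emptyset)=0$, and repeated use of Lemma 3 shows that $f$ is monotone and $\gamma$-weakly submodular. We need three estimates.

- **(i)** By (6), each additional core element of level $\ell$ adds at least $K\gamma/(2r_\ell(\ell T)^{1-\gamma})\ge(2\theta+4)/r_{\ell-1}$ to the first term of $f$.
- **(ii)** If at least $r_\ell$ core elements of level $\ell$ are missing, then by (3), adding all missing ones adds at least $Kr_\ell^{-\gamma}\mu_{r_\ell}\ge2\theta+4$ to that term.
- **(iii)** If $z_0\le r_0$, then (7) and $R\ge2$ give $h_b\le2\theta+3$. Since $H$ is $1$-Lipschitz in its first argument, removing one element of $Z$ lowers $h_b$ by at most $1/r_0$.

Taking one copy of every key gives a feasible solution, and (7) shows inductively that it has $h_\ell\ge Tr_\ell$. Hence $f(OPT)\ge T$. A feasible solution disjoint from $Z$ has value at most $Kb^2T^\gamma+2\theta+4=O(T/R)$. It therefore suffices to verify the hypothesis of Lemma 4.

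Fix a multiset of loads. Among the feasible solutions with these loads and with $z_0\le q$, let $Y$ be any one of maximum value. We claim that $Y$ is disjoint from $Z$. Suppose instead that $z_0\ge1$.

*Step 1: no block of positive level is empty in $Y$.* Otherwise, take a block containing an element of $Y\cap Z$, and let $t$ be its load. Empty this block, and put one core element and $t-1$ copies of the filler into the empty block. The multiset of loads is unchanged. By (i) and (iii) the value increases, a contradiction.

*Step 2: $z_\ell>2r_\ell$ for all $\ell\ge1$.* Otherwise, let $\ell\ge1$ be the first level with $z_\ell\le2r_\ell$. For both $Y$ and $Y\setminus Z$, inequality (7) shows inductively that $h_p\ge2r_p$ for all $p<\ell$. Hence both have $h_{\ell-1}/R\ge z_\ell$, and so $h_\ell=z_\ell$. They therefore have the same $h_b$. Replacing the elements of $Y\cap Z$ by copies of the fillers in their blocks keeps the loads and increases the value by $z_0/d$, a contradiction.

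*Step 3: rearranging the loads.* Call a block *heavy* if its load exceeds its level. Let $\ell\ge1$ be the first level with fewer than $r_\ell$ heavy blocks. It exists because level $b$ has none. By Step 2, more than $r_\ell$ blocks of level $\ell$ contain their key in $Y$ without being heavy. Each of them misses a core element, so $Y$ misses at least $r_\ell$ core elements of level $\ell$.

For a load vector, let $A_p$ be the sum of $\min\{x_i,p\}$ over the blocks of level $p$. Every solution with these loads has $a_p\le A_p$. Some solution with these loads, made of core elements and fillers only, has $a_p=A_p$ for all $p$.

Start from the loads of $Y$ and repeat the following operation $r_{\ell-1}$ times, stopping early if every block of level $\ell$ has load at least $\ell$. Take a block of level $\ell$ with load $p<\ell$, and exchange its load with that of a heavy block of level $p$.

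The operation is always possible. We have $p\ge1$ by Step 1, since loads at level $\ell$ only increase. By the choice of $\ell$, level $p$ starts with at least $r_p\ge r_{\ell-1}$ heavy blocks, and each operation uses up only one. Each operation increases $A_\ell$ by at least one and leaves the sums of the other levels unchanged.

At the end, either $A_\ell\ge a_\ell(Y)+r_{\ell-1}$ or $A_\ell=\ell Tr_\ell$. Let $Y'$ have the final loads, consist of core elements and fillers, and attain $a_p=A_p$ for all $p$. By (i) or (ii), respectively, the first term of $f$ is larger at $Y'$ than at $Y$ by at least $2\theta+4$. By (iii), the second term is smaller by at most $2\theta+3$. The third term is not smaller. Thus $f(Y')>f(Y)$, and this contradiction proves the claim.

Consequently, every feasible solution with $1\le z_0\le q$ has smaller value than some feasible solution that avoids $Z$ and has the same multiset of loads. The two have equal cost under every symmetric cost, so Lemma 4 applies. ∎

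Theorem 2(b) with $r=d^{1/(\omega+b)}$ matches this bound, so the exponential cost is optimal among symmetric costs up to a constant factor. The proof also covers several symmetric costs used together as separate objectives, because the population then still contains $\emptyset$ and has at most one member per load vector.

Unlike the instances of Theorem 3, those of Theorems 4 and 5 have exponentially many elements in terms of $d$. Their run time bounds are stated in terms of this larger $n$, and they exceed any fixed polynomial in $n$ once $q$ is large enough.

## 5 Conclusion

We have determined how the measure of distance to infeasibility affects GSEMO on monotone functions under partition matroid constraints. With the size cost, the ratio reached in polynomial time is $\Theta(\rho(D))$. This is polynomially better than the worst case of GREEDY, but it confirms the factor $\bar d/d$ of Do and Neumann for large thresholds. The exponential cost is asymptotically optimal among all polynomial-time algorithms when the thresholds are large compared with $\ln(2k)$. For equal constant thresholds, it has the best order among all symmetric costs.

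Two questions remain open. One is whether Theorem 5 holds on instances of size polynomial in $d$. The other is whether an asymmetric or randomly chosen cost with polynomially many values can give GSEMO a constant ratio for all thresholds.
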